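# How many pools does it take to synthesize the $K$ best peptides?

Claude

*Autonomous unpublished manuscript*

## Abstract

A string kernel predictor can list its $K$ most active peptides efficiently, but a split and pool library designed from that list may contain almost none of them. Keeping the beads in several pools helps. We ask how many pools are needed before the number of beads comes close to $K$.

Fix the alphabet and the $k$-mer length of the Generic String kernel, and let $0<\varepsilon\le1$. We construct a protocol with $O(\varepsilon^{-1}\log K)$ pools whose library is uniform, contains the $K$ best peptides, and has at most $K^{1+\varepsilon}$ members. With $O(\log^2K)$ pools, the library has at most $2K$ members. Neither bound depends on the peptide length. For $k\ge2$ and at least three letters, we prove worst-case lower bounds that hold for arbitrary splitting rules. Giving each of the $K$ peptides probability $K^{-O(1)}$ requires $\Omega(\log K)$ pools, and probability $\Omega(1/K)$ requires $\Omega(\log^2K/\log\log K)$ pools. These lower bounds use long sequences and unrestricted predictor weights.

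## 1 Introduction

A predicted peptide can only be tested once it has been made. Making candidates one at a time takes a number of reactions proportional to the number of candidates. Split and pool synthesis avoids this cost, but the chemist then controls only the distribution from which each bead is drawn.

Giguère et al. (2013) showed that the $K$ best peptides of a Generic String (GS) kernel predictor are the $K$ longest paths of a layered De Bruijn graph. They proposed to turn these leads into a library by using each amino acid, at each position, with its frequency among the leads. All beads are mixed between steps, so the positions of the library are independent. The predictor, however, was chosen for its ability to capture dependencies between residues.

Beads can also be routed through several pools, so that a pool retains some information about the residues already coupled. Cohen and Skiena (1999) introduced such schemes and explored by simulation the trade-off between synthesis steps and library size. Akavia et al. (2004) studied their design for given target sets. Variational synthesis fits mixtures of independent-site libraries to a model (Weinstein et al., 2022; see also Jakobsen and Weinstein, 2026). To our knowledge, none of this work determines how many pools the $K$ best sequences of a predictor require.

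The closest guarantees come from approximate counting. Meka and Zuckerman (2010) compressed monotone branching programs by redirecting a state to another one with more accepted completions. Gopalan, Klivans and Meka (2010) obtained relative error in this way, and Mihalák et al. (2013) approximately counted near-optimal paths in acyclic graphs. These methods lose a little accuracy at every layer, so the number of states they keep grows with the sequence length.

We give a merging rule whose total loss depends only on $K$. We then show, for $k\ge2$ and in the worst case over all lengths, that its number of pools is optimal up to a constant factor for polynomially many beads, and up to a factor $O(\log\log K)$ for linearly many. We also find the exact number of pools below which no bound in terms of $K$ is possible.

## 2 Approach

### 2.1 Predictors and their leads

Let $\mathcal A$ be the alphabet and $l\ge k$ the peptide length. A function on $\mathcal A^l$ is *$k$-local* if it has the form
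$$h(x)=\sum_{s=1}^{l-k+1}f_s(x_s,\dots,x_{s+k-1}).$$
For a fixed target, every GS predictor $\sum_q\beta_q\,GS(x,x_q,k,\sigma_p,\sigma_c)$ is $k$-local. This is the path decomposition of Giguère et al. (2013).

The converse holds when $0<\sigma_p,\sigma_c<\infty$ and distinct amino acids have distinct descriptors. To see this, let row $x$ of the matrix $\Phi$ indicate which words of length at most $k$ occur at which positions of $x$. The GS Gram matrix on $\mathcal A^l$ is $\Phi M\Phi^\top$, where $M$ has one diagonal block for each word length. Each block is a Gaussian Gram matrix of distinct points, so $M$ is positive definite. Hence $\Phi M\Phi^\top$ and $\Phi$ have the same column space, and every $k$-local function is a GS predictor for suitable training peptides and weights. We therefore work with $k$-local functions.

A *lead set* is a nonempty set $S=\{x\in\mathcal A^l:h(x)\ge\theta\}$ with $h$ $k$-local. The $K$ best peptides, with ties broken lexicographically, form a lead set. Indeed, lexicographic rank is additive over positions, so a small multiple of it can be subtracted from $h$.

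### 2.2 Split and pool synthesis with several pools

In a *protocol with $w$ pools*, all beads start in one pool. At step $s$, a bead in pool $z$ receives amino acid $a$ and moves to pool $z'$ with a prescribed probability $P_s(a,z'\mid z)$. There are at most $w$ pools after each step, so $w|\mathcal A|$ reactors suffice. We write $P(x)$ for the probability that a bead ends up carrying $x$.

A protocol is thus an arbitrary position-dependent hidden Markov model with $w$ states, and a peptide may be produced along many routes. The protocols of Giguère et al. (2013) are the case $w=1$. Mixtures of $w$ such protocols are also included.

### 2.3 The synthesis problem

The *bead cost* of $P$ for $S$ is
$$B(P,S)=\max_{x\in S}\frac1{P(x)}\ \ge\ |S|.$$
This is the number of beads at which every lead is expected at least once. With $B\ln(|S|/\gamma)$ independent beads, all leads appear with probability at least $1-\gamma$. With fewer than $B/2$, the rarest lead is more likely absent than present.

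For fixed $\mathcal A$ and $k$, we study the worst-case overhead
$$\operatorname{ov}(K,w)=\sup_S\ \inf_P\ \ln\frac{B(P,S)}{|S|}.$$
Here $S$ ranges over lead sets of at most $K$ peptides, of any length, and $P$ ranges over protocols with $w$ pools. Throughout,
$$L=\ln K,\qquad W=|\mathcal A|^{k-1},\qquad \Lambda=|\mathcal A|^{k-2}.$$

## 3 Methods

### 3.1 From $K$-longest paths to a protocol

Let $S$ be a lead set of size $K$. We will build a narrow layered graph whose paths spell all the leads and few other peptides.

For a prefix $p$, let $C(p)=\{y:py\in S\}$ and $N(p)=|C(p)|$. The *context* of $p$ is its last $k-1$ letters, or all of $p$ if it is shorter. If $p$ and $p'$ have the same length and context, then $h(py)-h(p'y)$ does not depend on $y$. Their completions are therefore nested:
$$N(p)\le N(p')\quad\Longrightarrow\quad C(p)\subseteq C(p').\tag{1}$$

Fix $\varepsilon>0$ and put $\delta=\varepsilon/(1+\varepsilon)$. A pool in layer $s$ is a pair $(p,\mu)$. Here $p$ is a representative prefix of length $s$ with $N(p)\ge1$, and $\mu$ is the number of strings that reach the pool. Layer $0$ holds the empty prefix with $\mu=1$. Each later layer is built in two stages.

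**Extension.** For each pool $(p,\mu)$ of the previous layer and each letter $a$ with $N(pa)\ge1$, create the pool $(pa,\mu)$ and an edge to it labelled $a$.

**Merging.** While two new pools $(p,\mu)$ and $(p',\mu')$ have the same context and satisfy
$$N(p)\le N(p')\qquad\text{and}\qquad N(p)\,\mu^{-\delta}\ge(1-\delta)\,N(p')\,\mu'^{-\delta},\tag{2}$$
replace them by $(p',\mu+\mu')$, which inherits the incoming edges of both.

By (1) and induction, every prefix $q$ of a lead reaches a pool $(p,\mu)$ with $C(q)\subseteq C(p)$. Hence the set $S'$ of strings reaching layer $l$ contains $S$.

To bound $|S'|$, consider the following sum over the pools of the current layer:
$$F=\sum_{(p,\mu)}\mu^{1-\delta}N(p).$$
Initially $F=K$. Extension preserves $F$, because $N(p)=\sum_aN(pa)$. By concavity and (2), a merge changes $F$ by
$$\big[(\mu+\mu')^{1-\delta}-\mu'^{1-\delta}\big]N(p')-\mu^{1-\delta}N(p)\ \le\ \mu\big[(1-\delta)\mu'^{-\delta}N(p')-\mu^{-\delta}N(p)\big]\ \le\ 0 .$$
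Thus $F\le K$ throughout. In the last layer every $N(p)$ equals $1$, so
$$|S'|^{1-\delta}=\Big(\sum\mu\Big)^{1-\delta}\le\sum\mu^{1-\delta}\le K.$$
This gives $|S'|\le K^{1+\varepsilon}$.

The same potential bounds the number of pools. Since $\mu^{1-\delta}\le K$, we have $1\le\mu^\delta\le K^\varepsilon$, so $N(p)\mu^{-\delta}$ lies in $[K^{-\varepsilon},K]$. After merging, list the pools of one context by nonincreasing $N(p)$. Condition (2) fails for consecutive pools, so $N(p)\mu^{-\delta}$ drops by a factor greater than $1+\varepsilon$ from each to the next. The list therefore has at most $1+(1+\varepsilon)\ln K/\ln(1+\varepsilon)$ entries. There are at most $W$ contexts.

Finally, split each pool among its outgoing edges in proportion to the number of paths to layer $l$ that begin with each edge. Distinct paths spell distinct strings, so the output is uniform on $S'$. We have proved the following.

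**Theorem 1.** *For every lead set $S$ of size $K$ and every $\varepsilon>0$, there is a protocol with at most*
$$W\left(1+\frac{(1+\varepsilon)\ln K}{\ln(1+\varepsilon)}\right)$$
*pools whose output is uniform on a set $S'\supseteq S$ with $|S'|\le K^{1+\varepsilon}$.*

All the counts $N(p)$ can be read from the prefix tree of the $K$ longest paths. Given those paths, the construction takes a number of arithmetic operations polynomial in $K$ and $l$.

### 3.2 Measuring what a protocol forgets

For lower bounds, we distribute the overhead of a protocol over the steps of the synthesis. We may assume that $P$ is positive on $S$, since otherwise its bead cost is infinite.

Draw $X$ uniformly from $S$. Then draw its route $Z_0,\dots,Z_l$ from the protocol's conditional law given the output $X$. We write $\Pr$ and $\mathbb E$ for this experiment. The *history* at step $s$ consists of the letters and pools up to that step. Let $D_s\ge0$ be the Kullback–Leibler divergence of the law of $(X_s,Z_s)$, given the preceding history, from $P_s(\cdot\mid Z_{s-1})$. The chain rule gives
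$$\Delta:=\sum_s\mathbb E D_s=\mathbb E\ln\frac1{|S|\,P(X)}\ \le\ \ln\frac{B(P,S)}{|S|}.\tag{3}$$

Define $\varphi(v,u)=v\ln(v/u)-v+u$, with $\varphi(0,u)=u$. This function is nonnegative and homogeneous of degree one. For every $\alpha>0$,
$$\varphi(v,u)+(\alpha-1)u=\varphi(v,\alpha u)+v\ln\alpha\ \ge\ v\ln\alpha.\tag{4}$$

Let $I$ be an interval of steps. Let $R$ be an event that is determined by the history just before $I$ and that fixes the pool $z$ at that time. Let $E_1,E_2,\dots$ be disjoint events concerning the letters in $I$, and let $q_c$ be the probability of $E_c$ when the protocol is run from $z$. Then
$$\mathbb E\Big[\mathbf 1_R\sum_{s\in I}D_s\Big]\ \ge\ \sum_c\varphi\big(\Pr(R\cap E_c),\ \Pr(R)\,q_c\big).\tag{5}$$
Indeed, given a history in $R$, the expected sum is the divergence between the two laws of the continuation through $I$. Recording only which event occurs cannot increase a divergence, and neither can mixing the histories in $R$. The divergence of two probability vectors is the sum of $\varphi$ over their coordinates. Dropping the coordinate on which no $E_c$ occurs gives (5).

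In particular, suppose that $R$ implies an event $E$ to which the protocol gives probability $q$. Applying (5) to $E$ and its complement yields
$$\mathbb E\Big[\mathbf 1_R\sum_{s\in I}D_s\Big]\ge\Pr(R)\ln(1/q).\tag{6}$$

### 3.3 Finding the smallest useful number of pools

We now show that the bead cost can be bounded in terms of $K$ exactly when there is one pool per context.

With $W$ pools, keep each bead in the pool of its context. Split that pool equally among the letters that follow this context, at this position, in some lead. By (1), these are the children of a single node in the prefix tree of $S$, namely a prefix with that context and maximal $N(p)$. Along any lead, these nodes have distinct depths. The tree has $K$ leaves, so their numbers of children $d_s$ satisfy $\sum_s(d_s-1)\le K-1$. Hence $1/P(x)=\prod_sd_s\le2^{K-1}$.

For the other direction, take $l=n(k-1)$ with $n\ge2$, and let $h(x)=-\#\{s:x_s\ne x_{s+k-1}\}$. Its $W$ best peptides are the repetitions $U^n$ of the words $U\in\mathcal A^{k-1}$.

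Consider one of the $n-1$ boundaries between repetitions. Let $Z$ be the pool there, and let $q(u\mid z)$ be the probability that the protocol next writes the word $u$. Since $\Pr(U=u,Z=z)\le1/W$, we have $\mathbb E\,q(U\mid Z)\le w/W$. By (6) and Jensen's inequality, the next repetition contributes at least $\ln(W/w)$ to $\Delta$. Together with (3), this proves the following.

**Theorem 2.** *Let $k\ge2$. With $W$ pools, every lead set of size $K$ can be made at bead cost at most $2^{K-1}$. For every $n\ge2$, there is a lead set of $W$ peptides of length $n(k-1)$ for which every protocol with $w<W$ pools has bead cost at least $W(W/w)^{n-1}$.*

### 3.4 Building leads that need many pools

The lower bound matching Theorem 1 needs leads that force a protocol to remember something at many time scales at once. Assume that $k\ge2$ and that $\mathcal A$ contains three letters, written $0,1,2$. Fix integers $m,d\ge1$, and put $r=2+\lceil\log_2m\rceil$ and $\kappa^*=2^rm$.

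**Digits.** For each *type* $(b,g)$ with $0\le b<r$ and $1\le g\le m$, create $2^{r-b}$ digits of *capacity* $2^b(m+g)$. The *band* of this type is the set of $2^b$ integers in $[\,2^b(m+g-1),\,2^b(m+g)\,)$. The bands are disjoint and do not contain $0$.

Add $2rm$ *spare* digits of capacity $\kappa^*$. Order all digits by nondecreasing capacity $\kappa(a)$, with the spare digits last. Put $V=\sum_a\kappa(a)$ and $\pi(a)=\kappa(a)/V$. Each of the $rm$ types contributes at most $2\kappa^*$ to $V$, so
$$V\le4rm^22^r\le e^{3r},\qquad \pi(a)\le\frac1{4m},\qquad \pi(\text{spare digits})\ge\frac12.\tag{7}$$

**Sites.** Take the complete tree of height $d$ in which the children of each node are indexed by the digits. Leaves have level $0$. They are digit strings $i=(i_d,\dots,i_1)$, which we also identify with their lexicographic ranks.

Lay out the tree in post-order, giving one *site* to each leaf and a *block* of $\kappa^*-1$ sites to each internal node. The *span* of a node consists of its own sites and those of its descendants. A site occupies $k-1$ positions of the peptide: a *label* in $\mathcal A^{k-2}$ followed by a one-letter *symbol*.

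**The predictor.** Impose the following rules by sufficiently large penalties.

- Consecutive sites have equal labels, and all symbols lie in $\{0,1,2\}$.
- The symbols $0$ form an initial run, possibly empty, which is followed by a $1$ at the site of some leaf $i$.
- The symbol $2$ occurs only in blocks, and forms an initial run of any block in which it occurs.

Give the reward $l(l+1)^i$ when the run of zeros ends at leaf $i$. Charge $(l+1)^\tau$ for a symbol $2$ at the $u$-th site of a node's block, where $\tau$ is the first leaf under that node's first child of capacity greater than $u$. Each rule, reward and charge can be expressed through single letters or pairs of letters at distance $k-1$. The resulting score $h$ is therefore $k$-local. Let $S=\{h\ge0\}$.

A peptide obeying the rules belongs to $S$ exactly when all its charges have $\tau\le i$. A block that comes after $i$ belongs either to an ancestor of $i$ or to a node whose leaves all exceed $i$. So only the blocks of ancestors can contain a $2$. The ancestor at level $j$ can contain any number $y_j$ of them with $0\le y_j<\kappa(i_j)$.

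Consequently $|S|=\Lambda V^d$. For a uniform lead, the label and the pairs $(i_j,y_j)$ are independent, and each pair is uniform on its $V$ possible values.

At a typical position, the leads that have already started are waiting for blocks at many different levels. To avoid waste, a protocol must tell about $\Lambda rmd$ kinds of them apart. Sections 6.1–6.4 of the supplementary material quantify the cost of confusing them and prove the following.

**Theorem 3.** *There is an absolute constant $c_0>0$ with the following property. Let $|\mathcal A|\ge3$ and $k\ge2$, and let $K$ be sufficiently large in terms of $\mathcal A$ and $k$. Then, for all $1\le w\le\Lambda L^2$,*
$$\operatorname{ov}(K,w)\ \ge\ \frac{c_0\,\Lambda L^2}{w\,\ln\!\big(2+w/(\Lambda L)\big)}.$$

## 4 Results and Discussion

### 4.1 Pools versus beads

For $K\ge3$ and $\varepsilon\le1$, Theorem 1 uses at most $4WL/\varepsilon$ pools. Taking $\varepsilon=4WL/w$ gives
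$$\operatorname{ov}(K,w)\le\frac{4WL^2}{w}\qquad\text{for }w\ge4WL.\tag{8}$$
Where both apply, (8) and Theorem 3 differ by a factor $O\big(|\mathcal A|\ln(2+w/(\Lambda L))\big)$. Table 1 lists the consequences. For the natural amino acids $W=20\Lambda$, so the dependence on $k$ is also tight.

**Table 1.** Worst-case number of pools, for $|\mathcal A|\ge3$, $k\ge2$ and large $K$.

| Beads per lead | Necessary | Sufficient |
|---|---|---|
| Bounded in terms of $K$ | $W$ | $W$ |
| At most $K^{\varepsilon}$, for any fixed $\varepsilon>0$ | $\Omega(\Lambda\log K)$ | $O(W\log K)$ |
| At most any fixed constant greater than $1$ | $\Omega(\Lambda\log^2K/\log\log K)$ | $O(W\log^2K)$ |

A single pool can lose all the benefit of the ranking. For $w=1$, the lower bound in Theorem 2 equals $|\mathcal A|^l$, the cost of a uniformly random library. For example, with 20 letters, $k=3$ and $l=14$, there are 400 leads whose bead cost exceeds $10^{18}$ under every choice of amino acid proportions.

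An obvious repair is to use one pool per vertex in a layer of the De Bruijn graph. That is enough memory to compute every term of the predictor, but it does not give a polynomial bead cost. By Theorem 3, any number of pools that does not grow with $K$ has worst-case cost $K^{\Omega(\log K)}$.

The lower bounds are proved for the average $\Delta$ in (3). They therefore also limit how well any protocol can fit the uniform distribution on the leads in Kullback–Leibler divergence.

### 4.2 Comparison with branching program approximations

The proof of Theorem 1 uses only the nesting property (1). With a single context, this property defines the monotone read-once branching programs of Meka and Zuckerman (2010), which include knapsack constraints.

For such a program on $l$ bits, Gopalan, Klivans and Meka (2010, Theorem 4.2) construct a program of width $O(l^2/\gamma)$ that accepts a superset at most $1+\gamma$ times larger. If $K$ inputs are accepted, their argument gives width $O(l\log K/\gamma)$. For $K\ge3$ and $0<\gamma\le1$, our construction with $\varepsilon=\ln(1+\gamma)/\ln K$ gives width
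$$O(\log^2K/\gamma).$$
This bound is never larger in order, and it is independent of $l$. The improvement concerns width only. Their algorithm does not need the list of accepted inputs, whereas ours starts from it.

## 5 Conclusion and Outlook

For a fixed alphabet of at least three letters and a fixed $k\ge2$, $\Theta(\log K)$ pools are necessary and sufficient in the worst case to make the $K$ best peptides of a GS predictor at polynomial bead cost. For linear bead cost, the answer lies between $\log^2K/\log\log K$ and $\log^2K$, up to constant factors. We have not closed this last gap. We also have no matching upper bound for $W\le w<4W\ln K$, and our lower bounds do not cover additive predictors ($k=1$).

The predictors behind Theorem 3 act on sequences whose length is a power of $K$, and their weights have very different magnitudes. They limit what can be promised in terms of $K$ alone. Learned predictors on short peptides may need far fewer pools, which could be measured by running the construction of Section 3.1 on their leads.

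## 6 Supplementary material

We prove Theorem 3. Fix the lead set of Section 3.4 and a protocol with $w$ pools, and use the experiment of Section 3.2. The charging by lowest common ancestors in Section 6.1 is in the spirit of Pătraşcu and Demaine (2006). Section 6.2 is a quantitative form of the fooling set argument (see Kushilevitz and Nisan, 1997).

### 6.1 Charging the loss to a random cut

Draw a leaf $t$ whose digits are independent with law $\pi$, independently of the lead, and cut the synthesis just after the site of $t$. We write $\mathbb E_t$ for the average over $t$. Let
$$p_j=\prod_{j'>j}\pi(t_{j'}),\qquad 0\le j\le d.$$
This is the probability that a leaf of this law falls under the level-$j$ ancestor of $t$. By (7),
$$p_{j'}\ge(4m)^{j'-j}p_j\qquad\text{for }j'\ge j.\tag{9}$$

Call level $j$ *active* if $j>d/2$ and $t_j$ is spare. An *index* $c$ consists of an active level $j(c)$, a label and a type. By (7), the number $M_t$ of indices satisfies
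$$\mathbb E_tM_t\ge\Lambda rmd/4.\tag{10}$$

An index $c$ with level $j$, label $\lambda$ and type $(b,g)$ defines two events.

- $R_c$: the lead has label $\lambda$, its leaf satisfies $i_{j'}=t_{j'}$ for all $j'>j$, and $i_j$ has type $(b,g)$.
- $E_c$: in the block of the level-$j$ ancestor of $t$, the first label is $\lambda$ and the number of symbols $2$ lies in the band of $(b,g)$.

Spare digits come last, so $R_c$ implies $i<t$ and is determined before the cut. The event $E_c$ concerns letters after the cut. The events $R_c$ are disjoint, and so are the events $E_c$ of any one level.

Order the indices by increasing level, then by label, then by decreasing capacity. If $c$ comes after $c'$, then
$$\Pr(R_c\cap E_{c'})=0.\tag{11}$$
Indeed, if $j(c)>j(c')$, the block of $c'$ does not belong to an ancestor of $i$. At equal levels, either the labels differ or the band of $c'$ is beyond the capacity of $c$.

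Put $\eta=2^r/(\Lambda V)$, so that $\eta\ge1/(4\Lambda rm^2)$. Counting the pairs $(i_j,y_j)$ gives, for $c$ and $c'$ at the same level $j$,
$$\Pr(R_c)=(m+g)\eta p_j,\qquad \Pr(R_c\cap E_{c'})\le\eta p_j,\qquad \Pr(R_c\cap E_c)=\eta p_j.$$
For the last two relations, a nonempty intersection contains $2^{r-b}2^{b'}$ pairs, where $c'$ has type $(b',g')$ with $b'\le b$.

Let $Z$ be the pool at the cut. For each pool $z$, suppressed from the notation, define
$$n_c=\frac{\Pr(R_c,\,Z=z)}{\eta\,p_{j(c)}},\qquad v_{cc'}=\frac{\Pr(R_c,\,E_{c'},\,Z=z)}{\eta\,p_{j(c)}},\qquad v_c=v_{cc}.$$
Then $v_c\le n_c\le2m$, and $v_{cc'}\le1$ within a level. Moreover, $\sum_zv_c=1$ for every $c$.

Let $q_c$ be the probability of $E_c$ when the protocol is run from $z$ at the cut. Define the loss of the pool as
$$\Gamma_z=\sum_{j(c)\ge j(c')}(2m)^{j(c)-j(c')}\,\varphi(v_{cc'},\,n_cq_{c'}).$$
We claim that
$$\eta\ \mathbb E_t\sum_z\Gamma_z\ \le\ 2\Delta.\tag{12}$$

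Let $I_j(t)$ be the interval from the cut to the end of the block of the level-$j$ ancestor of $t$. Apply (5) on this interval, with $R=R_c\cap\{Z=z\}$ and the events $E_{c'}$ of level $j$. Summing and using (9), we obtain
$$\eta\sum_z\Gamma_z\le\sum_{j\le j'}\frac{2^{\,j-j'}}{p_j}\ \mathbb E\Big[\mathbf 1\{i<t,\ \operatorname{lev}(i,t)=j'\}\sum_{s\in I_j(t)}D_s\Big],$$
where $\operatorname{lev}(i,t)$ is the level of the lowest common ancestor of $i$ and $t$.

Now fix the lead, its route and a step $s$. Let $J$ be the level of the lowest node whose span contains both the site of $i$ and position $s$. Every term containing $D_s$ has $j'=J$. This is because $s$ lies in the span of the lowest common ancestor of $i$ and $t$, but after the span of its child containing $i$.

Furthermore, $s\in I_j(t)$ forces $t$ to lie under the unique level-$j$ node whose span contains $s$. The probability of this event cancels the factor $1/p_j$. After averaging over $t$, the coefficient of $D_s$ is therefore at most $\sum_{j\le J}2^{j-J}\le2$. This proves (12).

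For the next two sections, put
$$G_c=\sum_{c'\text{ after }c}(2m)^{j(c')-j(c)}\,n_{c'}.$$
By (11) and $\varphi(0,u)=u$,
$$\Gamma_z=\sum_c\big[\varphi(v_c,n_cq_c)+G_cq_c\big]+\sum_{\substack{c\text{ before }c'\\ j(c)=j(c')}}\varphi(v_{cc'},n_cq_{c'}).\tag{13}$$
When $n_c>0$, inequality (4) with $\alpha=1+G_c/n_c$ gives
$$\varphi(v_c,n_cq_c)+G_cq_c\ \ge\ v_c\ln(1+G_c/n_c).\tag{14}$$
Indices with $n_c=0$ have $v_c=0$ and need no estimate.

### 6.2 Lower bound for many pools

We show that a pool can serve only a bounded number of indices without loss:
$$\sum_cv_c\le4+3\Gamma_z.\tag{15}$$

Let $c^*$ be the first index with $n_{c^*}>G_{c^*}$. If there is none, the first case below covers every index. The index $c^*$ itself contributes at most $1$, and the others fall into three groups.

1. *Indices before $c^*$.* Here $G_c\ge n_c$, so (14) gives $v_c\ln2\le\varphi(v_c,n_cq_c)+G_cq_c$.

2. *Indices at higher levels than $c^*$.* Their total is at most $\sum n_c\le G_{c^*}/(2m)<n_{c^*}/(2m)\le1$.

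3. *Indices after $c^*$ at the same level.* The ratios $\theta_c=n_c/n_{c^*}$ sum to at most $1$. Applying (4) first with $\alpha=2$ and then with $\alpha=1/2$, and using $v_{c^*c}\le1$, we get
$$\begin{aligned}v_c\ln2&\le\varphi(v_c,n_cq_c)+\theta_c\,n_{c^*}q_c\\&\le\varphi(v_c,n_cq_c)+2\varphi(v_{c^*c},n_{c^*}q_c)+2\theta_c\ln2.\end{aligned}$$

Each term of (13) is used with coefficient at most $2$. Hence $\sum_cv_c\le1+1+2+2\Gamma_z/\ln2$, which implies (15).

Summing (15) over the pools gives $M_t\le4w+3\sum_z\Gamma_z$. If $w\le\Lambda rmd/32$, then (10) yields $\mathbb E_t\sum_z\Gamma_z\ge\Lambda rmd/24$. By (12) and the lower bound on $\eta$,
$$w\le\frac{\Lambda rmd}{32}\quad\Longrightarrow\quad\Delta\ge\frac{d}{192\,m}.\tag{16}$$

### 6.3 Lower bound for few pools

Take $m=1$, so that $r=2$ and $\eta\ge1/(8\Lambda)$. We show that
$$w\le\frac{\Lambda d}{72}\ \text{ and }\ 2^d\ge\Lambda d\quad\Longrightarrow\quad\Delta\ge\frac{\Lambda d^2}{3000\,w}.\tag{17}$$
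We may assume $\Delta\le2^dd/48$, since otherwise the conclusion is immediate.

We first show that pools rarely mix labels. At the cut after $t$, let $\lambda_z$ be a most probable label for the next site when the protocol is run from $z$. Every other label has probability at most $1/2$. Let $\rho_t$ be the probability that the label of the lead differs from $\lambda_Z$. The sites following distinct leaves are distinct, so (6) gives $\sum_t\rho_t\le\Delta/\ln2$.

Call an index *native* to $z$ if its label is $\lambda_z$. At active levels, (9) gives $p_j\ge2^dp_0$, and $p_0$ is the probability of drawing $t$. Using $v_c\le n_c$, we obtain
$$\mathbb E_t\sum_z\ \sum_{c\text{ not native}}v_c\ \le\ \frac{\sum_t\rho_t}{\eta\,2^d}\ \le\ \frac{12\Lambda\Delta}{2^d}\ \le\ \frac{\Lambda d}4.$$
Let $u_z$ be the sum of $v_c$ over the indices native to $z$. By (10),
$$\bar u:=\mathbb E_t\sum_zu_z\ \ge\ \Lambda d/4\ \ge\ 18w.$$

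Next we show that the loss of a pool grows quadratically with $u_z$. A pool has two native indices at each active level, and each has $v_c\le1$. For a native index $c$, let $a_c$ be the sum of $v_{c'}$ over the native indices after it.

Suppose that $a_c\ge2$, and put $\xi=\lfloor a_c/2\rfloor-1$. Levels below $j(c)+\xi$ contribute at most $2\xi$ to $a_c$, so the remaining levels contribute at least $2$. Thus $G_c\ge2\cdot2^\xi\ge2^\xi n_c$, and
$$\ln(1+G_c/n_c)\ge(a_c/2-2)\ln2.$$
This inequality is trivial when $a_c<2$. Summing over native indices, we also have
$$\sum v_ca_c=\frac12\Big(u_z^2-\sum v_c^2\Big)\ge\frac12(u_z^2-u_z).$$
Equations (13) and (14) now give $\Gamma_z\ge\frac{\ln2}4(u_z^2-9u_z)$. By the Cauchy–Schwarz inequality and $\bar u\ge18w$,
$$\mathbb E_t\sum_z\Gamma_z\ \ge\ \frac{\ln2}4\Big(\frac{\bar u^2}w-9\bar u\Big)\ \ge\ \frac{\ln 2}{8}\cdot\frac{\bar u^2}{w}\ \ge\ \frac{\ln2}{128}\cdot\frac{\Lambda^2d^2}w.$$
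Multiplying by $\eta/2\ge1/(16\Lambda)$ and applying (12) proves (17).

### 6.4 Choosing the parameters

Put $\zeta=w/(\Lambda L)$, so that $\zeta\le L$. Choose
$$m=\lceil384\zeta\rceil,\qquad r=2+\lceil\log_2m\rceil,\qquad d=\lfloor L/(6r)\rfloor.$$
Since $r=O(\log L)$, we have $d\ge L/(12r)$ for large $K$. By (7), $|S|=\Lambda V^d\le\Lambda\sqrt K\le K$ once $K\ge\Lambda^2$.

Suppose first that $\zeta\le1/1728$. Then $m=1$ and $d\ge L/24$, so $w\le\Lambda d/72$. For large $K$ we also have $2^d\ge\Lambda d$. Hence (17) gives $\Delta=\Omega(L/\zeta)$.

Suppose next that $\zeta>1/1728$. Then $m=O(\zeta)$ and $r=O(\ln(2+\zeta))$. Moreover, $\Lambda rmd/32\ge\Lambda mL/384\ge w$. Hence (16) gives
$$\Delta\ \ge\ \frac{L}{2304\,rm}\ =\ \Omega\!\left(\frac{L}{\zeta\ln(2+\zeta)}\right).$$

All implied constants are absolute, and $L/\zeta=\Lambda L^2/w$. Together with (3), this proves Theorem 3. ∎
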